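# Optimal Unbiased Low-Rank and Kronecker-Sum Approximation Beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Several online learning algorithms replace a matrix by a random matrix of rank at most $r$ with the same mean. Benzing et al. (2019) found the replacement of minimum variance, that is, of minimum mean squared Frobenius error. Their guarantee does not extend to other norms: we show that every minimum-variance approximator can be almost a factor $\sqrt r$ from optimal in the spectral norm. We solve the spectral norm problem exactly. An unbiased rank-$r$ approximator whose error never exceeds $t$ exists if and only if an explicit linear program has value at most $r$. It is then obtained by randomly matching large with small singular values. Approximators built from such pairs are optimal for every nondecreasing function of the spectral error, and within a factor $7$ of optimal in every unitarily invariant norm. The results hold for all real matrices and all Kronecker-Sums.

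## 1. Introduction

Real Time Recurrent Learning (RTRL) computes untruncated gradients of a recurrent network online, but the matrix it maintains is usually too large to store. A successful remedy is to keep a short random sum of Kronecker-products with the correct mean (Tallec & Ollivier, 2017; Mujika et al., 2018). Each time step adds a summand, so the sum must repeatedly be shortened without bias. Benzing et al. (2019) reduced this task to unbiased low-rank approximation of a matrix. Their main theorem states that their algorithm, OK, performs it with minimum variance.

For deterministic approximation the choice of norm is immaterial, since truncating the singular value decomposition (SVD) is optimal in all unitarily invariant norms (Mirsky, 1960). For unbiased approximation the choice matters. The variance adds up the noise over all directions, and minimizing it can concentrate the noise in very few of them. The largest noise in any direction is measured by the spectral norm.

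We present an algorithm, Optimal Pairing (OP), which attains the smallest possible almost sure bound on the spectral error. It mixes singular directions at most two at a time. We prove that this restriction costs nothing: every unbiased low-rank approximator can be replaced by one built from pairs, without increasing the spectral error in any outcome. This also lets us minimize the mean squared spectral error to any accuracy. The main step is a decomposition of determinants into products of linear forms, which may be of independent use.

A second construction covers all unitarily invariant norms up to a factor $7$. It has to be tuned to the norm, since we show that no single approximator is within a constant factor of optimal in both the Frobenius and the spectral norm.

## 2. Related Work

The closest work is that of Benzing et al. (2019), from which we take the problem and the reduction to diagonal matrices. Barnes et al. (2025) attain the same minimum variance by sampling singular components, in the spirit of Wang et al. (2018). Bakong et al. (2026) treat weighted Frobenius objectives. Mixing two terms with a random sign is the sign trick used by Tallec & Ollivier (2017).

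Liu (2026) determines which bounds on $\mathbb E[Y^TY]$ an unbiased rank-$r$ approximator $Y$ of $C$ can satisfy. His Corollary C.2 minimizes $\|\mathbb E[(Y-C)^T(Y-C)]\|$, the mean squared error along the worst direction *fixed in advance*. We control the worst direction of the realized error. To our knowledge, this optimum was not previously known.

Our Lemma 4 resembles the determinant bounds of Fiedler (1971) and the Marcus–de Oliveira conjecture, on which there has been recent progress (arXiv:2612.30246). We do not use these results. We use the theorem of Helton & Vinnikov (2007), and the standard idea of obtaining interlacing polynomials from an adjugate matrix (see Kummer et al., 2015).

## 3. Unbiased Low-Rank Approximators

We first fix a framework and recall the minimum-variance solution. We then describe our two constructions and compare them with earlier ones on examples. The proofs are in the appendix.

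### 3.1 A General Framework

Let $C$ be a real matrix of rank $n>r\ge1$, with thin SVD $C=UDV^T$, where $D=\mathrm{diag}(d_1,\dots,d_n)$ and $d_1\ge\dots\ge d_n>0$. We write $\|\cdot\|$ for the spectral norm and $|||\cdot|||$ for an arbitrary unitarily invariant norm. The latter is applied to a vector by placing it on a diagonal.

**Definition 1.** An *approximator* is an integrable random matrix $Y$ with $\mathbb E Y=C$ and $\operatorname{rank}Y\le r$ almost surely. Its variance is $\mathbb E\|Y-C\|_F^2$. It is *paired* if $Y=UZV^T$, where every outcome of $Z$ is block diagonal with blocks of size at most two, after reordering the indices.

This includes Kronecker-Sums $G=\sum_i u_i\otimes A_i$ of a fixed format. The linear isometry $u\otimes A\mapsto\mathrm{vec}(u)\mathrm{vec}(A)^T$ identifies sums of $r$ terms with matrices of rank at most $r$ (Van Loan & Pitsianis, 1993). The spectral norm becomes
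$$\|G\|_\otimes=\max\{\langle G,u\otimes A\rangle:\|u\|_F=\|A\|_F=1\}.$$
In RTRL, a row vector $g=dL/dh$ yields the weight gradient $\sum_i u_i^T(gA_i)$, whose spectral norm is at most $\|g\|\,\|G\|_\otimes$. So the error of a mixing step in $\|\cdot\|_\otimes$ bounds its effect on this gradient in every direction.

### 3.2 Minimum-Variance Approximators

Put $m=\min\{i:(r-i+1)d_i\le\sum_{j\ge i}d_j\}$, $k=r-m+1$ and $s=\sum_{j\ge m}d_j$. Benzing et al. (2019, appendix) prove that the minimum variance is $s^2/k-\sum_{j\ge m}d_j^2$. An approximator of $D$ attains it if and only if it has the form
$$\mathrm{diag}(d_1,\dots,d_{m-1})\oplus\tfrac sk P, \tag{1}$$
with $P$ a random orthogonal projection of rank $k$. One can take $P$ diagonal (Barnes et al., 2025), so paired approximators include a Frobenius optimum.

### 3.3 Optimal Pairing (OP)

#### 3.3.1 Outline of OP

Fix an error level $t>0$. Call an index $i$ *heavy* if $d_i>t$ and *light* otherwise, and denote the two sets by $H$ and $L$. A light entry of $D$ can be set to zero within the error budget, but a heavy one cannot. A heavy index $i$ can, however, share one unit of rank with a light index $j$. With
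$$g_{ij}=\frac{t^2-d_id_j}{d_i-d_j}$$
and a sign $\xi$, the block
$$K_{ij}=\begin{pmatrix}d_i-g_{ij}&\xi\sqrt{t^2-g_{ij}^2}\\ \xi\sqrt{t^2-g_{ij}^2}&d_j+g_{ij}\end{pmatrix}$$
has rank one and distance exactly $t$ from $\mathrm{diag}(d_i,d_j)$.

OP uses this block with probability $\pi_{ij}$. With probability $y_j$ it gives the light index $j$ a unit of rank of its own. The probabilities solve the following linear program in nonnegative variables:
$$
\begin{aligned}
\rho(t)=\min\ &|H|+\textstyle\sum_{j\in L}y_j\quad\text{subject to}\\
&\textstyle\sum_{j\in L}\pi_{ij}(t\pm g_{ij})\le t &&(i\in H,\text{ both signs}), &&\text{(2a)}\\
&\textstyle y_j+\sum_{i\in H}\pi_{ij}\le1 &&(j\in L), &&\text{(2b)}\\
&\textstyle (d_j+t)y_j+\sum_{i\in H}\pi_{ij}(d_j+g_{ij})=d_j &&(j\in L). &&\text{(2c)}
\end{aligned}
$$
The program is always feasible: take $\pi=0$ and $y_j=d_j/(d_j+t)$. Our main result says that no other use of the rank budget does better.

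**Theorem 1.** *For every $C$ and $r$ the following hold.*

1. *An approximator with $\|Y-C\|\le t$ almost surely exists if and only if $\rho(t)\le r$. In that case OP constructs one. There is a smallest such $t$, denoted $t^*$, and $d_{r+1}\le t^*\le nd_1$.*
2. *For every approximator $Y$ there is a paired approximator $C'$, defined jointly with $Y$, such that $\|C'-C\|\le\|Y-C\|$ almost surely.*
3. *For $\varepsilon>0$, a paired approximator minimizing $\mathbb E\|Y-C\|^2$ over all approximators up to a factor $1+\varepsilon$ can be obtained from a linear program of size polynomial in $n$, $1/\varepsilon$ and $\log(d_1/d_{r+1})$.*

In two situations the answer has a closed form. The first is the one met by OK, where $r+1$ Kronecker-products are shortened to $r$.

**Corollary 1.**

1. *Every approximator satisfies $\mathbb E\|Y-C\|^2\ge d_rd_{r+1}$. If $n=r+1$, then $t^*=\sqrt{d_rd_{r+1}}$, so OP at this level is also exactly optimal in mean square.*
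2. *Let $t_0>0$ solve $\sum_i d_i/(d_i+t_0)=r$. Then $t^*\ge t_0$, with equality if $t_0\ge d_1$.*

#### 3.3.2 Details of OP

For $t\ge d_{r+1}$ the program has $O(rn)$ variables. By Theorem 1, bisection finds $t^*$ to any accuracy. The sampling step below takes polynomial time (Lemma 1).

> **Algorithm 1: Optimal Pairing**
>
> **Input:** $C=UDV^T$, a rank $r$, and a level $t$ with $\rho(t)\le r$.
>
> 1. Compute an optimal solution $(\pi,y)$ of (2).
> 2. Draw a matching between $H$ and $L$, and a set $J$ of at most $r-|H|$ unmatched light indices, so that $ij$ is matched with probability $\pi_{ij}$ and $j\in J$ with probability $y_j$.
> 3. Start from $Z=0$. On each matched pair, place $K_{ij}$ with a uniform sign.
> 4. For $j\in J$, set $Z_{jj}=d_j+t$.
> 5. For unmatched $i\in H$, set $Z_{ii}=d_i+\sum_j\pi_{ij}g_{ij}\big/\big(1-\sum_j\pi_{ij}\big)$.
>
> **Output:** $UZV^T$.

### 3.4 Pairing for General Norms

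For other norms we reduce the problem, up to a constant, to one about vectors. For $\tau\in[0,\infty)^r$ put
$$\kappa_i(\tau)=4\min\{\tau_i,\ \tau_i^2/d_{r+1-i}\}.$$
Call an integrable random vector $\tau$ *admissible* if
$$\sum_{i=1}^{j}d_{r+i}\le\sum_{i=1}^{\min(j,r)}\mathbb E\,\kappa_i(\tau)\qquad(1\le j\le n-r).\tag{3}$$

**Theorem 2.** *For every approximator $Y$, the $r$ largest singular values of $Y-C$ form an admissible vector. Conversely, every admissible $\tau$ yields an explicit paired approximator with*
$$|||C'-C|||\le4\sqrt2\,|||\tau|||+|||(d_{r+1},\dots,d_n)|||.$$
*Hence every $Y$ can be replaced by a paired $C'$ such that, almost surely, $|||C'-C|||\le7\,|||Y-C|||$ in all unitarily invariant norms.*

*For each Schatten norm with $2\le p\le\infty$, a convex program in $r$ variables gives a $C'$ whose error is always at most $7\inf_Y(\mathbb E\|Y-C\|_p^2)^{1/2}$.*

### 3.5 Comparison

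Any method that only samples and rescales singular components must sometimes keep component $r+1$, and so drop one of the first $r$. Its spectral error is then at least $d_r$. For $n=r+1$, this exceeds $t^*$ by the unbounded factor $\sqrt{d_r/d_{r+1}}$.

The next result shows that no choice of $P$ in (1) gives a good spectral error in general, and that Mirsky's theorem has no unbiased analogue. Errors here are root mean square errors.

**Proposition 1.** *Let $r\ge1$ and $0<\eta\le1$.*

1. *For some $C$, every minimum-variance approximator has spectral error at least $\sqrt{r/(1+\eta)}$ times that of a paired approximator whose variance is within a factor $1+\eta$ of the minimum.*
2. *For some $C$, every approximator is at least a factor $r^{1/4}/4$ from optimal in the Frobenius norm or in the spectral norm.*

## 4. Conclusions

We extended the optimality theory of unbiased low-rank and Kronecker-Sum approximation exactly to the spectral norm, and up to a factor $7$ to all unitarily invariant norms. In each case it suffices to mix singular directions in pairs. We do not claim that the constant $7$ is sharp. Like the theorem of Benzing et al., our results concern a single compression step. Their effect on training remains to be measured.

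# Appendix

## A. Proofs

Section A.1 collects standard tools. Section A.2 proves Theorem 1 and Corollary 1 assuming Lemma 2, which is the main difficulty and is proved in Section A.3. Sections A.4 and A.5 prove Theorem 2 and Proposition 1.

### A.1 Preliminaries

Let $\sigma(X)$ be the nonincreasing vector of singular values of $X$. For nonnegative vectors, padded with zeros, $a\prec_w b$ means that for each $j$ the $j$ largest entries of $a$ sum to at most those of $b$. Products of vectors are entrywise. We use the following facts (Bhatia, 1997; Marshall et al., 2011; Schrijver, 2003).

- **(F1)** If $\operatorname{rank}X'\le k$, then $\sigma_{i+k}(X+X')\le\sigma_i(X)$. In particular, $\sigma_i(Y-C)\ge d_{r+i}$ whenever $\operatorname{rank}Y\le r$.
- **(F2)** We have $\sigma(X+X')\prec_w\sigma(X)+\sigma(X')$ and $\sigma(XX')\prec_w\sigma(X)\sigma(X')$. Any $j$ diagonal entries of $X$ sum to at most $\sum_{i\le j}\sigma_i(X)$. If $\sigma(X)\prec_w b$, then $|||X|||\le|||b|||$.
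- **(F3)** If $a\prec_w b$, then $a=Sb$ for a nonnegative matrix $S$ with row and column sums at most one.
- **(F4)** In a bipartite multigraph, a fractional matching of total weight at least an integer $k$ is a convex combination of matchings with at least $k$ edges each. This follows from the integrality of network flows, and the combination can be found in polynomial time.

**Theorem (Helton & Vinnikov, 2007; in this form Lewis et al., 2005).** *Let $F(x,y,z)$ be a real homogeneous polynomial of degree $N$ with $F(1,0,0)=1$. If $F(\cdot,y,z)$ has only real roots for all real $y,z$, then $F=\det(xI+yB+zT)$ for real symmetric $N\times N$ matrices $B,T$.*

If $Y$ is an approximator of $C$, then $Z=U^TYV$ is an approximator of $D$, and $\sigma_i(Z-D)\le\sigma_i(Y-C)$ for all $i$. Conversely, $Z\mapsto UZV^T$ preserves the nonzero singular values of the error. We therefore assume $C=D$ from now on.

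### A.2 Proof of Theorem 1 and Corollary 1

We will describe the convex hull of the diagonals of all rank-$r$ matrices within distance $t$ of $D$. This requires a second type of block. For $i\in H$, $j\in L$ and $\theta,\xi\in\{\pm1\}$, let
$$v=\Big(\sqrt{d_i^2-t^2},\ \xi\sqrt{t^2-d_j^2}\Big)^T,\qquad K^\theta_{ij}=\frac{vv^T}{d_i-\theta d_j}\,\mathrm{diag}(1,\theta).$$
The symmetric matrix $vv^T/(d_i-\theta d_j)-\mathrm{diag}(d_i,\theta d_j)$ has trace $0$ and determinant $-t^2$. Hence $K^\theta_{ij}-\mathrm{diag}(d_i,d_j)$ is $t$ times an orthogonal matrix. Its diagonal is $(\gamma^\theta_{ij},\gamma^\theta_{ji})$, where
$$\gamma^\theta_{ab}=\frac{\theta d_ad_b-t^2}{d_a-\theta d_b}\in[-t,t].$$
Note that $K^+_{ij}=K_{ij}$, that $\gamma^+_{ji}=-\gamma^+_{ij}=g_{ij}$, and that
$$d_j+\gamma^\theta_{ji}=\theta\,\frac{t^2-d_j^2}{d_i-\theta d_j}.\tag{4}$$

Let $\mathcal P(t)$ be the polytope of all vectors $z\in\mathbb R^n$ of the form
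$$z_i=\sum_{j,\theta}\pi^\theta_{ij}\gamma^\theta_{ij}-o_id_i+u_i.\tag{5}$$
Here $\pi^\theta_{ij}=\pi^\theta_{ji}\ge0$ is defined for heavy–light pairs, $o_i\ge0$ vanishes on $H$, and we require
$$f_i:=1-o_i-\sum_{j,\theta}\pi^\theta_{ij}\ge0,\qquad|u_i|\le tf_i,\qquad\sum_{i\in H,\,j\in L,\,\theta}\pi^\theta_{ij}+\sum_{j\in L}o_j\ge n-r.\tag{6}$$
The last condition is equivalent to $\sum_{j\in L}f_j\le r-|H|$.

**Lemma 1.** *For $z\in\mathcal P(t)$, one can sample in polynomial time a block diagonal matrix $Z'$ with blocks of size at most two, such that $\operatorname{rank}Z'\le r$, $\|Z'-D\|\le t$ and $\mathbb EZ'=D+\mathrm{diag}(z)$.*

*Proof.* Join $i\in H$ and $j\in L$ by two edges of weights $\pi_{ij}^\pm$. Join each $j\in L$ to its own new vertex by an edge of weight $o_j$. By (6) and (F4), these weights are the marginals of a random matching with at least $n-r$ edges.

For an edge $(i,j,\theta)$, use the block $K^\theta_{ij}$ with a uniform sign $\xi$. If $j$ is matched to its new vertex, use the entry $0$. If $i$ is unmatched, which has probability $f_i$, use the entry $d_i+u_i/f_i$. Every block has error at most $t$, and every edge gives a singular block, so the rank is at most $r$. The off-diagonal entries have mean zero, and (5) gives the mean of the diagonal. ∎

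**Lemma 2.** *If $\operatorname{rank}Z\le r$ and $\|Z-D\|\le t$, then the diagonal of $Z-D$ lies in $\mathcal P(t)$.*

We also record a closure property:
$$z\in\mathcal P(t')\text{ for all }t'>t\text{ close to }t\quad\Longrightarrow\quad z\in\mathcal P(t).\tag{7}$$
Indeed, for such $t'$ the sets $H,L$ are those of $t$, the coefficients are continuous in $t'$, and the variables are bounded.

**Proof of Theorem 1.** *Part 1.* Since $\mathcal P(t)$ is closed and convex, the two lemmas show that an approximator with error at most $t$ exists if and only if $0\in\mathcal P(t)$. We check that this is equivalent to $\rho(t)\le r$.

Let $(\pi,y)$ be feasible for (2) with value at most $r$. Take $\pi^+=\pi$ and $\pi^-=0$. For light $j$, take $o_j=1-y_j-\sum_i\pi_{ij}$ and $u_j=ty_j$. For heavy $i$, take $u_i=\sum_j\pi_{ij}g_{ij}$. Then (2a), (2b) and the bound on the value give (6), and (2c) gives $z=0$. The sampler of Lemma 1 is now Algorithm 1.

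Conversely, suppose that (5) and (6) hold with $z=0$. Take $\pi=\pi^+$ and $y_j=f_j$. For heavy $i$,
$$\Big|\sum_j\pi_{ij}g_{ij}\Big|=\Big|\sum_j\pi^-_{ij}\gamma^-_{ij}+u_i\Big|\le t\Big(1-\sum_j\pi_{ij}\Big),$$
which is (2a). Condition (2b) is immediate, and the value is at most $r$. For light $j$, (4) gives
$$d_j=\sum_{i,\theta}\pi^\theta_{ij}(d_j+\gamma^\theta_{ji})+f_jd_j+u_j\le\sum_i\pi_{ij}(d_j+g_{ij})+(d_j+t)y_j.$$
Scale $y_j$ and $(\pi_{ij})_i$ down until equality holds. This gives (2c) and preserves the other conditions, whose coefficients are nonnegative.

By (7), a smallest feasible level exists. It is at least $d_{r+1}$ by (F1). It is at most $nd_1$, since $\rho(nd_1)=\sum_jd_j/(d_j+nd_1)\le1$.

*Part 2.* Given the outcome of $Y$, put $t=\|Y-D\|$, and let $z$ be the diagonal of $Y-D$. By Lemma 2 we can sample $C'$ as in Lemma 1. The choices involved range over semialgebraic sets, so they can be made measurably. Then $\|C'-D\|\le\|Y-D\|$ and $\mathbb EC'=D+\mathrm{diag}(\mathbb Ez)=D$.

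*Part 3.* Write $\omega(Y)=(\mathbb E\|Y-D\|^2)^{1/2}\ge d_{r+1}$. We may assume $\varepsilon\le\frac12$ and, by Part 1, $\omega(Y)\le nd_1$. We first remove very large outcomes. Put
$$\Lambda=\frac{nd_1^2}{\varepsilon d_{r+1}},\qquad w=\max\{1,\|Y\|/\Lambda\},\qquad c=\mathbb Ew\le1+\frac{2\varepsilon d_{r+1}}{d_1}.$$
Under the probability measure with density $w/c$, the matrix $Y'=cY/w$ is an approximator with error at most $3\Lambda$. If $w>1$, then $\|Y/w-D\|\le\Lambda+d_1$ and $\|Y-D\|\ge w(\Lambda-d_1)$. As $Y'-D=c(Y/w-D)+(c-1)D$, it follows that
$$\omega(Y')\le\sqrt c\,\frac{\Lambda+d_1}{\Lambda-d_1}\,\omega(Y)+(c-1)d_1\le(1+O(\varepsilon))\,\omega(Y).$$

Take the levels $t_k=(1+\varepsilon)^kd_{r+1}$, $k\ge0$, up to the first one above $3\Lambda$. Minimize $\sum_k\lambda_kt_k^2$ over probability vectors $\lambda$ and points $z^k\in\lambda_k\mathcal P(t_k)$ with $\sum_kz^k=0$. This is a linear program of the stated size. Rounding the error of $Y'$ up to the next level and applying Lemma 2 shows that its value is at most $(1+\varepsilon)^2\omega(Y')^2$. Conversely, draw $k$ from $\lambda$ and apply Lemma 1 to $z^k/\lambda_k$. This gives a paired approximator whose mean squared error is at most the value. Rescaling $\varepsilon$ finishes the proof. ∎

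**Proof of Corollary 1.** *Part 1.* Write $h=d_r$ and $l=d_{r+1}$. If $h=l$, the bound follows from (F1). Otherwise, we claim that every $Z$ of rank at most $r$ satisfies
$$Z_{r+1,r+1}\le\frac{t^2-l^2}{h-l},\qquad\text{where }t=\|Z-D\|\ge l.$$
For $t\ge h$ this follows from $Z_{r+1,r+1}\le l+t$. For $t<h$ we have $|H|=r$, so (6) forces $f_{r+1}=0$, and the claim follows from Lemma 2 and (4). Taking expectations gives $l(h-l)\le\mathbb Et^2-l^2$, that is, $\mathbb Et^2\ge hl$. For $n=r+1$, keep $d_1,\dots,d_{r-1}$ and use the block $K_{r,r+1}$ at level $\sqrt{hl}$, which has diagonal $(h,l)$ and off-diagonal entries $\xi\sqrt{hl}$. This last matrix also works when $h=l$.

*Part 2.* Put $\mu_{ij}=\pi_{ij}(t-d_j)/(d_i-d_j)$. Then (2c) reads $y_j=d_j/(d_j+t)-\sum_i\mu_{ij}$, and (2a) with the plus sign reads $\sum_j\mu_{ij}\le t/(d_i+t)$. Summing gives $\rho(t)\ge\sum_{i=1}^nd_i/(d_i+t)$, with equality if $H$ is empty. ∎

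### A.3 Proof of Lemma 2

We deduce Lemma 2 from a symmetric version, which in turn rests on a statement about determinants. We state both before giving the proofs.

**Lemma 3.** *Let $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_N)$ with all $|\delta_a|\ne1$. Let $X$ be real symmetric with $\|X\|<1$ and $\dim\ker(\Delta+X)\ge k$. Then there are a random partition of the indices into pairs, "zero" singletons and "free" singletons, and random numbers $\epsilon_a\in[-1,1]$ with $\mathbb E\epsilon_a=X_{aa}$, such that always:*

- *in a pair $\{a,b\}$, exactly one of $|\delta_a|,|\delta_b|$ exceeds $1$, and $\epsilon_a=(\delta_a\delta_b-1)/(\delta_a-\delta_b)$;*
- *a zero singleton has $|\delta_a|<1$ and $\epsilon_a=-\delta_a$;*
- *the number of pairs plus the number of zero singletons is at least $k$.*

**Lemma 4.** *Let $A,B,T$ be real symmetric $N\times N$ matrices, with $A$ and $B$ positive definite. Put*
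$$F(x,y,z)=\det(xA+yB+zT)/\det A,\qquad\chi(w)=F(w^2,-1,w).$$
*Then $\chi$ has $N$ positive and $N$ negative roots. If they are distinct, $F$ is a convex combination of the polynomials*
$$F_\mu=\prod_{\{a,b\}\in\mu}\big(x-ab\,y-(a+b)z\big),$$
*where $\mu$ ranges over the perfect matchings between positive and negative roots.*

**Proof of Lemma 2.** By (7), we may assume that $\|Z-D\|<t$ and that no $d_i$ equals $t$. By scaling, let $t=1$. Consider
$$\Delta=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad X=\begin{pmatrix}0&Z-D\\(Z-D)^T&0\end{pmatrix}$$
in the orthonormal basis $(e_i,se_i)/\sqrt2$, indexed by $(i,s)$ with $s=\pm1$. In this basis $\Delta$ is diagonal with entries $sd_i$, and $X$ has diagonal entries $s(Z-D)_{ii}$. Lemma 3 applies with $k=2(n-r)$ and gives
$$(Z-D)_{ii}=\tfrac12\sum_s\mathbb E\big[s\,\epsilon_{(i,s)}\big].$$
If $(i,s)$ is paired with $(j,s')$, then one of $i,j$ is heavy, the other is light, and $s\epsilon_{(i,s)}=\gamma_{ij}^{ss'}$. If $(i,s)$ is a zero singleton, then $i$ is light and $s\epsilon_{(i,s)}=-d_i$.

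Let $\pi^\theta_{ij}$ be half the expected number of pairs $\{(i,s),(j,s')\}$ with $ss'=\theta$. Let $o_i$ be half the expected number of zero singletons among $(i,\pm1)$. Let $u_i$ be the contribution of free singletons to the displayed sum. Then (5) holds. The number $f_i$ is half the expected number of free singletons among $(i,\pm1)$, so $|u_i|\le f_i$. The last condition of (6) follows from the count in Lemma 3. ∎

**Proof of Lemma 3.** Put $m_a=(\delta_a-1)/(\delta_a+1)$ and $M=\mathrm{diag}(m_a)$. Then $m_a\notin\{0,1\}$, and $m_a>0$ exactly when $|\delta_a|>1$. Define
$$Q(w)=(wI-M)X(wI-M)+w^2I-M^2=w^2A+wT-B,$$
where $A=I+X$, $T=-(MX+XM)$ and $B=M(I-X)M$. Both $A$ and $B$ are positive definite. Let $F$ and $\chi=\det Q/\det A$ be as in Lemma 4. We have
$$\det Q(w)=\det(wI-M)\,\det\big(X(wI-M)+wI+M\big).$$
So the roots of $\chi$, with multiplicity, are the $N$ *original* roots $m_a$ and $N$ *auxiliary* roots. Since $Q(1)=(I-M)(\Delta+X)(I-M)$ has nullity at least $k$, at least $k$ auxiliary roots equal $1$.

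We claim that there is a random perfect matching between positive and negative roots such that
$$X_{aa}=\mathbb E\,\frac{m_a+w_a}{m_a-w_a}\quad\text{for all }a,\tag{8}$$
where $w_a$ is the partner of $m_a$.

Suppose first that the roots are distinct, and draw $\mu$ with the weights from Lemma 4. We have $Q(m_a)e_a=0$. As the root is simple, $e_a$ spans the kernel, so $\operatorname{adj}Q(m_a)$ is a nonzero multiple of $e_ae_a^T$. Jacobi's formula for the derivative of a determinant gives
$$\frac{\partial_xF(m_a^2,-1,m_a)}{\chi'(m_a)}=\frac{A_{aa}}{Q'(m_a)_{aa}}=\frac{1+X_{aa}}{2m_a}.$$
We also have $F_\mu(w^2,-1,w)=\chi(w)$, and exactly one factor of $F_\mu$ vanishes at $(m_a^2,-1,m_a)$. So the same quotient for $F_\mu$ equals $1/(m_a-w_a)$. Since $F=\mathbb EF_\mu$, we obtain $1+X_{aa}=\mathbb E[2m_a/(m_a-w_a)]$, which is (8).

For the general case, note that the discriminant of $\det Q$ is a polynomial in $(M,X)$. It is not identically zero, since for $X=0$ the roots are $\pm m_a$. Hence $(M,X)$ is a limit of pairs with distinct roots. Along a subsequence, the labelled roots and the probabilities of the matchings converge. The limiting roots are nonzero and partners have opposite signs, so (8) passes to the limit.

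Now set $\epsilon_a=(m_a+w_a)/(m_a-w_a)\in[-1,1]$. Let $\{a,b\}$ be a pair if the original roots $m_a,m_b$ are matched. Let $a$ be a zero singleton if $w_a=1$, and free in the remaining cases. Substituting the definition of $m_a$ gives the first two properties.

There are equally many original and auxiliary roots. So the number of pairs equals the number of edges joining two auxiliary roots. The roots equal to $1$ lie on distinct edges, because they are all positive. Each of these edges either gives a zero singleton or joins two auxiliary roots. This proves the third property. ∎

**Proof of Lemma 4.** After multiplying on both sides by $A^{-1/2}$, we may assume $A=I$. Then $\chi$ is the characteristic polynomial of
$$\begin{pmatrix}-T&B^{1/2}\\B^{1/2}&0\end{pmatrix}.$$
This matrix is symmetric and invertible, and its quadratic form vanishes on a subspace of dimension $N$. It therefore has $N$ positive and $N$ negative eigenvalues.

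Fix $\chi$ with distinct roots. Let $\mathcal F$ be the set of all polynomials $\det(xI+yB+zT)$, with $B$ positive definite and $T$ symmetric, that give this $\chi$. The roots determine $\|T\|_F^2+2\operatorname{Tr}B$ and $\det B>0$, so $\mathcal F$ is compact. Its convex hull is thus generated by its extreme points, and these lie in $\mathcal F$.

Suppose $F\in\mathcal F$ is a product of real linear forms $x+b_jy+c_jz$. The $b_j$ are the eigenvalues of $B$, so they are positive. Each $w^2+c_jw-b_j$ then has one positive and one negative root, and $F$ is some $F_\mu$. It remains to show that any other $F\in\mathcal F$ is the midpoint of two distinct elements of $\mathcal F$. We do this in three steps.

*Step 1: a real line through a non-real zero of $F$.* A repeated factor of $F$ would give a repeated root of $\chi$. So the discriminant of $F$ with respect to $x$ is a nonzero form in $(y,z)$. Hence the set $S$ of real projective points $(x:y:z)$ at which $x$ is a multiple root of $F(\cdot,y,z)$ is finite.

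On some open interval of $y$ we can write $F(x,y,1)=\prod_j(x+\lambda_j(y))$ with real analytic $\lambda_j$. If all $\lambda_j$ were affine, $F$ would be a product of real linear forms. So one of them, $\lambda$, has $\lambda''\ne0$ on a subinterval. Choose $y_0$ there such that $\beta=\lambda'(y_0)$ is not an eigenvalue of $B$. For a small $\eta\neq0$ with the sign of $\lambda''(y_0)$, put
$$\ell=x+\beta y+\beta'z,\qquad\beta'=\lambda(y_0)-\beta y_0-\eta.$$
Where $\ell=0$ and $z=1$, we have
$$x+\lambda(y)=\lambda(y)-\lambda(y_0)-\beta(y-y_0)+\eta.$$
This function has no real zero near $y_0$, but by Rouché's theorem it has two complex zeros there. Let $y_*$ be one of them.

The point of the line $\ell=0$ with $z=0$ is not a zero of $F$, by the choice of $\beta$. Each point of $S$ with $z\neq0$ lies on the line for just one value of $\eta$. We may therefore assume that the line avoids $S$.

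*Step 2: a direction of perturbation.* Let $B_1=B-\beta I$ and $T_1=T-\beta'I$. By Step 1 there is a complex vector $u\ne0$ with $(y_*B_1+T_1)u=0$. The numbers $u^*B_1u$ and $u^*T_1u$ are real and $y_*$ is not, so $u^*B_1u=0$. Put $v=B_1u$. Since $B_1$ is invertible, we can normalize $\|v\|=1$. With $W=xI+yB+zT=\ell I+yB_1+zT_1$, we have
$$v^*u=0,\qquad Wu=\ell u+(y-y_*z)v.$$
Let $G=v^*\operatorname{adj}(W)v$. This is a real form of degree $N-1$ with $G(1,0,0)=1$. Multiplying the second identity by $v^*\operatorname{adj}(W)$ gives
$$0=\ell\,v^*\operatorname{adj}(W)u+(y-y_*z)G.$$
So $\ell$ divides $G$. For real $\varepsilon$, define the real form
$$F_\varepsilon=F+\varepsilon\,(xy+z^2)\,G/\ell.$$
It has degree $N$, is monic in $x$, and differs from $F$ when $\varepsilon\ne0$. Since $xy+z^2$ vanishes at $(w^2,-1,w)$, we have $F_\varepsilon(w^2,-1,w)=\chi(w)$.

*Step 3: the roots stay real.* We claim that for small $|\varepsilon|$ and all real $y,z$, the roots of $F_\varepsilon(\cdot,y,z)$ are real. By homogeneity, let $y^2+z^2=1$. Suppose that $x$ is a root with $\operatorname{Im}x>0$. At this point $W$ is invertible and $\ell\ne0$. The number $\phi=G/F=v^*W^{-1}v$ satisfies
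$$-\operatorname{Im}\phi=\|W^{-1}v\|^2\operatorname{Im}x,\qquad|\phi|^2\le\|W^{-1}v\|^2.$$
Hence $\phi\neq0$ and $\operatorname{Im}(1/\phi)\ge\operatorname{Im}x$. On the other hand, $F_\varepsilon=0$ means $1/\phi=-\varepsilon(xy+z^2)/\ell$, so
$$\operatorname{Im}(1/\phi)=-\varepsilon\,\frac{y(\beta y+\beta'z)-z^2}{|\ell|^2}\,\operatorname{Im}x.$$
Comparing the two gives $|\ell|^2\le|\varepsilon|(1+|\beta|+|\beta'|)$.

If such roots existed for a sequence $\varepsilon\to0$, a subsequence of the points $(x,y,z)$ would converge to a real point with $\ell=0$. The two distinct roots $x$ and $\bar x$ would have the same limit, so this point would lie in $S$. That contradicts Step 1 and proves the claim.

By the Helton–Vinnikov theorem, $F_\varepsilon=\det(xI+yB_\varepsilon+zT_\varepsilon)$ with real symmetric matrices. The characteristic polynomial of $B_\varepsilon$ tends to that of $B$, so $B_\varepsilon$ is positive definite for small $|\varepsilon|$. Thus $F_{\pm\varepsilon}\in\mathcal F$, and $F$ is their midpoint. ∎

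### A.4 Proof of Theorem 2

Write $h_i=d_{r+1-i}$ for $i\le r$, and $l=(d_{r+1},\dots,d_n)$. Let $\Pi$ be the projection onto the first $r$ coordinates, and let $\Pi'=I-\Pi$.

*Admissibility.* Fix $Z$ of rank at most $r$, and put $X=Z-D$ and $\tau=\sigma(X)$. Let $Q$ be an orthogonal projection of rank exactly $r$ with $QZ=Z$. The matrices $Q\Pi Q$ and $\Pi Q\Pi$ have the same spectrum, and both projections have rank $r$. So $\Pi'Q$ and $(I-Q)\Pi$ have the same singular values, which we denote by $s$. With $W=\mathrm{diag}(1/d_1,\dots,1/d_r,0,\dots,0)$,
$$(I-Q)\Pi=(I-Q)DW=-(I-Q)XW.$$

Let $a_i=\min\{1,\tau_i/h_i\}$ for $i\le r$, and $a_i=0$ afterwards. This sequence is nonincreasing. Let $q$ be the number of its entries equal to $1$. Delete the $q$ leading singular components from both $X$ and $W$. This changes $XW$ by a matrix of rank at most $2q$. By (F2), the singular values of the remaining product are weakly majorized by $(a_{q+1},a_{q+2},\dots)$. Using (F1) and $s_i\le1$, we get
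$$\sum_{i\le j}s_i\le\min(j,2q)+\sum_{q<i\le j}a_i\le2\sum_{i\le j}a_i.$$

Also $\sigma(Z\Pi')\prec_w\tau+l\le2\tau$, by (F2) and (F1). By summation by parts, weak majorizations between nonincreasing nonnegative vectors can be multiplied. Hence
$$\sigma(\Pi'Z\Pi')=\sigma\big((\Pi'Q)(Z\Pi')\big)\prec_w4a\tau=\kappa(\tau).$$
As $\kappa(\tau)$ is nonincreasing, (F2) gives $\sum_{i\le j}Z_{r+i,r+i}\le\sum_{i\le\min(j,r)}\kappa_i(\tau)$. Taking expectations over the outcomes of an approximator proves (3).

*Construction.* Let $\tau$ be admissible. Then $l\prec_w\mathbb E\kappa(\tau)$, so $l=S\,\mathbb E\kappa(\tau)$ with $S$ as in (F3). Independently of $\tau$, use (F4) to draw a matching in which $h_i$ is matched to $l_j$ with probability $S_{ji}$. On each matched pair, place the block
$$\begin{pmatrix}h_i&\xi\sqrt{h_i\kappa_i}\\ \xi\sqrt{h_i\kappa_i}&\kappa_i\end{pmatrix},$$
where $\kappa_i=\kappa_i(\tau)$ and $\xi$ is a uniform sign. Keep the unmatched $h_i$, and set the unmatched $l_j$ to zero. The resulting matrix $C'$ has rank $r$ and mean $D$.

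Each nonzero block of $C'-D\Pi$ belongs to a different $i$. Its singular values sum to
$$\sqrt{\kappa_i^2+4h_i\kappa_i}\le4\sqrt2\,\tau_i,$$
because $\kappa_i\le4\tau_i$ and $h_i\kappa_i\le4\tau_i^2$. Therefore $\sigma(C'-D\Pi)\prec_w4\sqrt2\,\tau$, and the stated bound follows from the triangle inequality. If $\tau$ comes from $Y$, then both $|||\tau|||$ and $|||l|||$ are at most $|||Y-D|||$, and $4\sqrt2+1<7$.

*Schatten norms.* Minimize $\|b\|_{p/2}$ over $b\in[0,\infty)^r$ such that the deterministic vector $\tau=\sqrt b$ is admissible. This program is convex, since $4\min\{\sqrt{b_i},b_i/h_i\}$ is concave. Let $Y$ be an approximator with finite variance. By Jensen's inequality, the vector $b_i=\mathbb E\,\sigma_i(Y-D)^2$ is feasible and satisfies $\|b\|_{p/2}\le\mathbb E\|Y-D\|_p^2$. Applying the construction to a minimizer gives the claim. ∎

### A.5 Proof of Proposition 1

Let $C$ be diagonal, with $r-1$ entries $h\ge1$, one entry $1$, and $r$ entries $\delta\le1$. Let $C'$ be obtained from $C$ by placing $\xi\sqrt{d_i\delta}$ in positions $(i,r+i)$ and $(r+i,i)$ for each $i\le r$, where $\xi$ is a uniform sign. This is a paired approximator with $\|C'-C\|^2\le h\delta$ and variance at most $2rh\delta$.

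*Part 1.* Take $h=1+\eta$ and $0<\delta<\eta/r$. In (1) we then have $m=r$, $k=1$ and $s=1+r\delta$. The minimum variance is $s^2-1-r\delta^2\ge2r\delta$, so $C'$ is within a factor $1+\eta$ of it. Every minimum-variance approximator $Y$ satisfies $\|Ye_r\|^2=sY_{rr}$ by (1). Hence
$$\mathbb E\|Y-C\|^2\ge\mathbb E\|Ye_r\|^2-1=s-1=r\delta,$$
whereas $\|C'-C\|^2\le(1+\eta)\delta$.

*Part 2.* Take $h=\sqrt r$ and $\delta=1/r$. Then $C'$ has squared spectral error at most $r^{-1/2}$. Another approximator keeps the entries $h$ and replaces the rest by $vv^T$, where $v=(1,\xi_1\sqrt\delta,\dots,\xi_r\sqrt\delta)^T$ has independent uniform signs. Its variance is at most $3$.

Suppose $Y$ is within a factor $K$ of optimal in both norms. By Theorem 2, condition (3) with $j=r$ gives
$$1\le4\,\mathbb E\|Y-C\|^2+\frac4{\sqrt r}\,\mathbb E\|Y-C\|_F^2\le\frac{16K^2}{\sqrt r}.$$
So $K\ge r^{1/4}/4$. ∎
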